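# Minimax Regret for Noise-Free Cascaded Bandits with the Squared Exponential Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the noise-free grey-box optimization of an $m$-layer function network on $[0,1]^d$ whose layers lie in the RKHS of the squared exponential kernel. The upper bounds of Li and Scarlett (2024) cover this kernel, but their lower bounds do not. For every architecture, we show that the minimax simple regret after $T$ queries is
$$\exp\Big(-\big(\tfrac12+o(1)\big)\,n_T\log^{(h)}n_T\Big),\qquad n_T=(d!\,T)^{1/d}.$$
Here $\log^{(h)}$ is the $h$-fold iterated logarithm, and $h-1$ is the length of the longest run of layers wider than the input that precedes every layer narrower than the input. Thus, depth changes the dependence on the time horizon, by one logarithm per wide layer. We also show that the cumulative regret is polynomial in the depth, rather than exponential. It is $\Theta((m/\log m)^d)$ for chains, and for hidden width $w\ge d$ the degree lies between $w$ and $w+1$. All lower bounds hold for randomized algorithms.

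## 1 Introduction

Many expensive objectives are computed in stages, and an evaluation reveals the output of every stage. Li and Scarlett (2024) model such an objective as a cascade of $m$ unknown functions with bounded norm in a reproducing kernel Hilbert space (RKHS), observed without noise. Their results suggest two rules: a cascade has the same dependence on the horizon $T$ as a single function, and its regret is exponential in $m$.

Their upper bounds for the GPN-UCB algorithm hold for any kernel. Their lower bounds hide a compactly supported bump in the first layer, and apply to the Matérn kernel. The squared exponential (SE) kernel, which their experiments use, has no such bumps. Its RKHS consists of entire functions, so one exact evaluation at a generic point distinguishes the members of any finite family.

In this work, we study how far the upper bounds can be improved for the SE kernel, and find that both rules fail. For example, take $d=1$. If the hidden outputs are scalars, the minimax simple regret is $T^{-(1/2+o(1))T}$ at every fixed depth. If they have two coordinates, it is $(\log T)^{-(1/2+o(1))T}$ for two layers, $(\log\log T)^{-(1/2+o(1))T}$ for three layers, and so on.

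### 1.1 Related Work

For a single function, Bull (2011) found the optimal noise-free simple regret for the Matérn kernel. For the SE kernel, Iwazaki (2025) proved that the posterior standard deviations along any query sequence have a bounded sum, and Wenzel et al. (2023) bounded their geometric means. Karvonen (2022) showed that the optimal error of univariate approximation from $n$ samples is $(n!)^{-1/2}$ up to an exponential factor. Xu et al. (2024) gave noise-free lower bounds for deterministic algorithms. The SE lower bounds of Scarlett et al. (2017) and Iwazaki (2026) require observation noise.

Function networks were studied by Astudillo and Frazier (2021), Kusakawa et al. (2022), and Sussex et al. (2023). The closest work is Li and Scarlett (2024). Inserting the single-layer estimates into their analysis gives cumulative regret $e^{O(m)}$, and a simple regret governed by the largest layer dimension rather than by $d$. We know of no earlier SE lower bound that depends on the depth or the hidden widths.

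Our proofs draw on several existing ideas:

- Amplifying a small hidden signal through later layers is due to Li and Scarlett (2024).
- The determinant bound is from DeVore et al. (2013) and Wenzel et al. (2023). Cohen et al. (2020) used polynomial inequalities to turn random samples into nearly greedy ones.
- Iterated logarithms are classical in the Taylor coefficients of fast-growing entire functions (Sato, 1963).
- Creating oscillations by composition follows Telgarsky (2016), and sampling polynomials along Chebyshev curves follows Bos et al. (2017).
- Lemma 4 is an analogue for optimization of lower bounds for randomized approximation (Kunsch, 2016).

### 1.2 Contributions

- We determine the minimax simple regret for every architecture, including the leading constant in the exponent. The case $h=1$ agrees with single-layer approximation theory. The new phenomenon is the strict hierarchy in $h$.
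- We show that GPN-UCB attains the optimal order of this exponent, and that uniform sampling also attains the constant.
- We show that GPN-UCB has cumulative regret polynomial in $m$. We give a lower bound whose degree grows with the hidden width, and which is tight for chains.

| | Upper bound | Lower bound |
|---|---|---|
| Simple regret | $e^{-(1/2-o(1))n_T\log^{(h)}n_T}$ | $e^{-\frac12n_T\log^{(h)}n_T-O(n_T)}$ |
| Cumulative regret, chains | $O((m/\log m)^d)$ | $\Omega((m/\log m)^d)$ |
| Cumulative regret, hidden width $w\ge d$ | $O(m(m/\log m)^w)$ | $\Omega((m/\log m)^w)$ |

*Table 1: Summary of bounds for large $T$. The cumulative lower bounds assume a norm bound $B>\sqrt w$, with $w=1$ for chains.*

## 2 Problem Setup

The objective is $g=f^{(m)}\circ\cdots\circ f^{(1)}$ on $\mathcal X=[0,1]^d$, where $f^{(i)}:\mathbb R^{d_i}\to\mathbb R^{d_{i+1}}$, $d_1=d$, and $d_{m+1}=1$. The widths $d_i$ are known, and $d_{\max}=\max_id_i$. A query at $x=x^{(1)}$ reveals every $x^{(i+1)}=f^{(i)}(x^{(i)})$.

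The queries $x_1,\dots,x_T$ incur regrets $r_t=\max g-g(x_t)$ and cumulative regret $R_T=\sum_tr_t$. A returned point $x_T^*$ has simple regret $r_T^*=\max g-g(x_T^*)$. Algorithms may be randomized, and are assumed measurable.

### 2.1 Kernelized Bandits

Throughout, $k(z,z')=e^{-\|z-z'\|^2/2}$. For a vector-valued function, $\|f\|_k^2$ is the sum of the squared RKHS norms of its coordinates. This corresponds to the operator-valued kernel $k\mathbf I$.

### 2.2 Network Structures

Fix $B>0$ and $L>1$. We use the three structures of Li and Scarlett (2024):

- In a **multi-output chain**, each layer has norm at most $B$ and is $L$-Lipschitz.
- A **chain** is the special case $d_2=\dots=d_m=1$.
- In a **feed-forward network**, the two conditions are imposed on each output coordinate separately.

Unless stated otherwise, our results hold for all three.

**Definition 1.** The *effective depth* $h$ is the largest value of $i-j+1$ over $1\le j\le i\le m$ such that
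$$d_1,\dots,d_{j-1}\ge d,\qquad d_j=d,\qquad d_{j+1},\dots,d_i>d.$$

Chains have $h=1$, and $h=m$ when every hidden width exceeds $d$. We write $\log^{(0)}n=n$, $\log^{(s+1)}n=\log\log^{(s)}n$, and $n_T=(d!\,T)^{1/d}$.

### 2.3 Surrogate GP Model

Let $\psi_i(x)=k(\cdot,x^{(i)})$, a unit vector in the RKHS. The posterior standard deviation of layer $i$ is
$$\sigma_t^{(i)}(x^{(i)})=\operatorname{dist}\big(\psi_i(x),\ \operatorname{span}\{\psi_i(x_1),\dots,\psi_i(x_t)\}\big).$$
GPN-UCB propagates the layers' confidence regions through the network, and queries a maximizer of the resulting upper bound $\mathrm{UCB}_{t-1}$. We need only the following property.

**Lemma 1** (Li and Scarlett, 2024, Appendix F). *Let $\lambda=5L\sqrt{d_{\max}}$. Whatever the earlier queries, if $x_t$ maximizes $\mathrm{UCB}_{t-1}$, then*
$$r_t\le2B\sum_{i=1}^m\lambda^{m-i}\sigma^{(i)}_{t-1}(x_t^{(i)}).$$

## 3 Regret Bounds for GPN-UCB

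**Theorem 1** (Cumulative regret). *There is $C=C(B,L,d_{\max})$ such that, for all $m\ge2$ and all $T$, GPN-UCB achieves*
$$R_T\le C\sum_{i=1}^m\Big(\frac m{\log m}\Big)^{d_i}.$$
*For chains, GPN-UCB preceded by a suitable number $O(m/\log m)$ of independent uniform queries achieves $R_T\le C(m/\log m)^d$ almost surely.*

**Theorem 2** (Simple regret). *Fix $B$, $L$, and the widths. There is $c>0$ such that, for large $T$, the best point observed by GPN-UCB satisfies*
$$r_T^*\le\exp\big(-c\,T^{1/d}\log^{(h)}T\big).$$

Both theorems are proved in Appendix B.

## 4 Non-Adaptive Sampling

The constant in Theorem 2 deteriorates with $m$, because the analysis lets different rounds inform different layers. Random queries inform all layers at once.

**Theorem 3** (Uniform sampling). *Fix $B$, $L$, and the widths. Query $T$ independent uniform points and return a maximizer of $\mathrm{UCB}_T$. Then, uniformly over networks,*
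$$\mathbb E[r_T^*]\le\exp\Big(-\big(\tfrac12-o(1)\big)n_T\log^{(h)}n_T\Big).$$

Appendix C contains the proof.

## 5 Algorithm-Independent Lower Bounds

**Theorem 4** (Lower bound on simple regret). *Fix any $B>0$, $L>1$, and widths. There is $C$ such that, for large $T$ and every algorithm, some network has*
$$\mathbb E[r_T^*]\ge\exp\Big(-\tfrac12n_T\log^{(h)}n_T-Cn_T\Big).$$

The proof, in Appendices D and E, hides a random polynomial of degree $n\approx n_T$ in one layer. A single layer pays a norm of $\sqrt{n!}$ for $x^n$. A cascade can raise $x$ to successive powers instead, and the dominant cost comes from the first power, which can be as small as $\log^{(h-1)}n$.

By itself, this produces only polynomials in $x_1^Q,\dots,x_d^Q$, where $Q$ is the accumulated power. That space is too small. However, one more coordinate carrying $x_1+\dots+x_d$ recovers every polynomial, up to a common factor. This is why the threshold is at width $d+1$.

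**Theorem 5** (Lower bound on cumulative regret). *Fix $d,w\ge1$, $L>1$, and $B>\sqrt w$. There are $c,C>0$ such that the following holds for large $m$. If $d_i\ge w$ for $2\le i\le C\log^2m$, then for every $T$ and every algorithm, some network has*
$$\mathbb E[R_T]\ge c\min\Big\{T,\ \Big(\frac m{\log m}\Big)^{\max\{d,w\}}\Big\}.$$

The proof is in Appendix F. The early layers fold one input coordinate into a curve that nearly fills a $w$-dimensional cube. The next layer hides a polynomial in $w$ variables, and the remaining layers amplify its sign.

## 6 Comparison of Bounds

Theorems 3 and 4 match for every architecture. A layer of width exactly $d$ restarts the count of logarithms, and a narrower layer makes all later ones irrelevant to the leading term.

When every hidden width exceeds $d$, intermediate observations do not improve this term. Indeed, Lemma 2(a) shows that $g$ is within $\exp(-\frac12n\log^{(m)}n+O(n))$ of a polynomial of degree $n$. Interpolating the final outputs at $\binom{n+d}d\le T$ Fekete points loses a factor of at most $T+1$ in this error. A black-box method therefore already matches Theorem 4.

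Theorems 1 and 5 match up to constants for chains with $B>1$, and also when all hidden widths are at most $d-2$. For constant hidden width $w\ge d$, they differ by a factor of $m$, and we have not closed this gap.

## 7 Conclusion

For SE cascades, the exponential dependence on depth in the GPN-UCB bounds can be reduced to a polynomial, whose degree must grow with the width. The single-layer dependence on the horizon cannot be kept: each unit of effective depth costs exactly one more logarithm. The exact polynomial degree for wide networks remains open.

# Appendix

## A Preliminaries

### A.1 The RKHS and Polynomial Inequalities

Let $E(z)=e^{-\|z\|^2/2}$. Let $\mathcal P_n^D$ be the real polynomials of total degree at most $n$ in $D$ variables, a space of dimension $N_D(n)=\binom{n+D}D$. Write $|p|_1$ for the sum of the absolute values of the coefficients of $p$. We use the following standard facts.

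**(K1)** The functions $z^\alpha E(z)/\sqrt{\alpha!}$ form an orthonormal basis of the RKHS (Steinwart et al., 2006). Hence $\|pE\|_k\le\sqrt{n!}\,|p|_1$ for $p\in\mathcal P_n^D$. By Cauchy–Schwarz, every $f$ in the RKHS is entire, with $\|f(z)\|\le\|f\|_ke^{\|z\|^2}$ on $\mathbb C^D$.

**(K2)** On $\mathbb R^D$, $f$ is bounded by $\|f\|_k$ and is $\|f\|_k$-Lipschitz, since $2-2k(z,z')\le\|z-z'\|^2$. So any layer of norm at most $\min\{B,1\}$ is admissible.

**(K3)** With the unitary Fourier transform, $\|f\|_k^2=(2\pi)^{-D/2}\int|\hat f(\omega)|^2e^{\|\omega\|^2/2}d\omega$. For $0<\tau\le1$, this gives
$$\|z_1E^\tau\|_k=\big(\tau(2-\tau)\big)^{-(D+2)/4}\le\tau^{-D}.$$

For $p\in\mathcal P_n^D$ with $n\ge1$:

**(P1)** For a fixed cube $I$, expansion in Chebyshev polynomials gives $|p|_1\le C_I^n\sup_I|p|$.

**(P2)** On $[-1,1]^D$, Markov's inequality gives $\sup|\partial_jp|\le n^2\sup|p|$.

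**(P3)** If $S\subseteq[0,1]^D$ has volume at least $q$, then $\sup_{[0,1]^D}|p|\le(4D/q)^n\sup_S|p|$ (Brudnyi and Ganzburg, 1973).

### A.2 Approximation of a Partial Cascade

Every layer has norm at most $\bar B=B\sqrt{d_{\max}}$, so every $x^{(j)}$ has norm at most $\varrho=\max\{\sqrt d,\bar B\}$. Define
$$\eta_s(n)=(8e\varrho)^n\big(\log^{(s-1)}n\big)^{-n/2}=\exp\big(-\tfrac12n\log^{(s)}n+O(n)\big),$$
and the Kolmogorov widths
$$\omega_i(N)=\inf_{\dim Y\le N}\ \sup_{x\in\mathcal X}\ \operatorname{dist}(\psi_i(x),Y).$$

**Lemma 2.** *Let $j\le i$ and $s=i-j+1$, and let $n$ exceed a threshold depending only on $s$ and $\varrho$.*

*(a) If $f$ is scalar-valued with $\|f\|_k\le1$, then $F=f\circ f^{(i-1)}\circ\cdots\circ f^{(j)}$ is within $\eta_s(n)$ of its degree-$n$ Taylor polynomial at $0$ on the ball of radius $\varrho$.*

*(b) $\omega_i(N_{d_j}(n))\le\eta_s(n)$.*

*(c) If $d_j=1$, then after $n$ independent uniform queries, $\max_x\sigma_n^{(i)}(x^{(i)})\le\eta_s(n)$ almost surely.*

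*Proof.* Let $u$ be large. By (K1), a layer maps a complex point with $\|z\|^2\le\frac14\log u$ to a point of squared norm at most $\bar B^2\sqrt u\le u/4$. Applying this $s-1$ times, and then (K1) to $f$, shows that $|F|\le e^n$ on the complex ball of radius
$$\varrho_n=\tfrac12\sqrt{\log^{(s-1)}n}\ge2\varrho.$$

(a) Cauchy's estimates on complex lines through $0$ bound the remainder by $e^n\sum_{l>n}(\varrho/\varrho_n)^l\le\eta_s(n)$.

(b) The Taylor coefficients of $F$ of degree at most $n$ are bounded linear functionals of $f$. Let $Y$ be the span of their representers. For a unit vector $f\perp Y$, part (a) gives $|\langle f,\psi_i(x)\rangle|=|F(x^{(j)})|\le\eta_s(n)$.

(c) If $x\mapsto x^{(j)}$ is constant, the standard deviation is zero. Otherwise this analytic map has level sets of measure zero, so the values $x_t^{(j)}$ are almost surely distinct. For a unit vector $f$ orthogonal to all $\psi_i(x_t)$, the function $F$ vanishes at these values. The maximum principle for $F(z)/\prod_t(z-x_t^{(j)})$ gives
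$$|F|\le e^n\Big(\frac{2\varrho}{\varrho_n-\varrho}\Big)^n\le\eta_s(n)\quad\text{on }[-\varrho,\varrho].\qquad\square$$

For fixed widths, every $i$, and large $n$, it follows that
$$\omega_i(N_d(n))\le\eta_h(n).\tag{1}$$
If $d_1,\dots,d_i\ge d$, apply (b) with the last $j\le i$ such that $d_j=d$, for which $s\le h$. Otherwise, choose $j\le i$ with $d_j<d$ and apply (b) with degree $n'=\lceil n\log n\rceil$. Then $N_{d_j}(n')\le N_d(n)$ and $\eta_s(n')\le e^{-n'}\le\eta_h(n)$.

### A.3 From Kolmogorov Widths to Posterior Standard Deviations

Fix a layer $i$. Write $\omega=\omega_i$, $e_t=\sigma^{(i)}_{t-1}(x_t^{(i)})$, and $\bar\sigma_t=\max_x\sigma_t^{(i)}(x^{(i)})$.

**Lemma 3.** *The following hold for any query sequence and any $N\ge1$.*

*(a) Fewer than $2N$ rounds have $e_t>\sqrt{2N\omega(N)}$.*

*(b) If $K>N$ and $e_t\ge\gamma\bar\sigma_{t-1}$ for all $t\le K$, then $\bar\sigma_K\le(\sqrt K/\gamma)^{K/(K-N)}\omega(N)$.*

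*Proof.* Consider the operator with columns $\psi_i(x_1),\dots,\psi_i(x_K)$. By Gram–Schmidt, the product of its singular values is $\prod_te_t$. Projecting the columns onto a $t$-dimensional subspace shows that the $(t+1)$-th singular value is at most $\sqrt K\omega(t)$. Therefore
$$\prod_{t=1}^Ke_t\le K^{K/2}\,\omega(N)^{K-N}\prod_{t=0}^{N-1}\omega(t).\tag{2}$$

(a) Suppose there are $2N$ such rounds. Deleting the other rounds can only increase their $e_t$. This contradicts (2) with $K=2N$, since $\omega\le1$.

(b) We may assume $\bar\sigma_K>0$. The left side of (2) is at least $\gamma^K\bar\sigma_K^{K-N}\prod_{t<N}\bar\sigma_t$. Use $\omega(t)\le\bar\sigma_t$ on the right side and cancel. $\square$

## B Analysis of GPN-UCB

### B.1 Proof of Theorem 1

Constants in this proof do not depend on $m$. Choose $n_0$ such that, for $n\ge n_0$, Lemma 2 holds with $s=1$ and $2N_{d_{\max}}(n)\eta_1(n)\le n^{-2n/5}$. By Lemmas 2(b) and 3(a), fewer than $2N_{d_i}(n)$ rounds have $\sigma_{t-1}^{(i)}(x_t^{(i)})>n^{-n/5}$.

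Let $\bar n$ be the least $n\ge n_0$ with $n^{n/10}\ge\lambda^m$, so that $\bar n=O(m/\log m)$. Grouping the rounds by these thresholds gives
$$\sum_t\min\big\{1,\lambda^m\sigma_{t-1}^{(i)}(x_t^{(i)})\big\}\le2N_{d_i}(\bar n)+\sum_{n\ge\bar n}2N_{d_i}(n+1)\,n^{-n/10}.\tag{3}$$
The last sum is $O(\lambda^{-m/2})$. By Lemma 1 and $r_t\le2B$, the regret $R_T$ is at most $2B$ times the sum of (3) over $i$. This proves the first claim.

For chains, begin with $\bar n$ uniform queries, at cost at most $2B\bar n$. By Lemma 2(c) with $j=i$, almost surely no later round exceeds the threshold $\bar n^{-\bar n/5}$ in any layer $i\ge2$. For these layers, the first term on the right of (3) disappears. The total regret is $O(\bar n+\bar n^d+m\lambda^{-m/2})=O(\bar n^d)$. $\square$

### B.2 Proof of Theorem 2

Take the largest $n$ with $2mN_d(n)\le T$, so that $n=\Theta(T^{1/d})$. By (1) and Lemma 3(a), in some round all $m$ standard deviations are at most $\sqrt{2N_d(n)\eta_h(n)}$. Apply Lemma 1 to that round. $\square$

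## C Analysis of Uniform Sampling (Proof of Theorem 3)

By Lemma 1, it suffices to bound $\max_x\sigma_T^{(i)}(x^{(i)})$ for each $i$. If $d=1$, apply Lemma 2(c) with the last $j\le i$ such that $d_j=1$. This gives the bound $\eta_h(T)$ almost surely, as required.

Now let $d\ge2$ and fix $\alpha\in(0,\frac12)$. Let $n$ be the largest integer with $N:=N_d(n)\le(1-2\alpha)T$, and set
$$K=\lceil(1-\alpha)T\rceil,\qquad\Lambda=\log\frac1{\eta_h(n)},\qquad n'=\Big\lceil\frac{\Lambda}{\sqrt{\log^{(m)}\Lambda}}\Big\rceil,$$
$$q=4^{-1/\alpha},\qquad\gamma=\tfrac14(4d/q)^{-n'}.$$
Then $\gamma=e^{-o(\Lambda)}$ and $\Lambda^{-1}\log(1/\eta_m(n'))\to\infty$. Hence $\eta_m(n')\le\gamma e^{-\Lambda}$ for large $T$.

Fix $i$. For the analysis, scan the samples in order and keep a subsequence. Let $Y$ be the span of the vectors $\psi_i$ at the samples kept so far, and let $\bar\sigma=\max_x\operatorname{dist}(\psi_i(x),Y)$. Keep $x_t$ if $\operatorname{dist}(\psi_i(x_t),Y)\ge\gamma\bar\sigma$, and reject it otherwise. Stop when $K$ samples have been kept or $\bar\sigma\le e^{-\Lambda}$.

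We claim that, before the scan stops, the rejection region has volume less than $q$. Let $f$ be the normalized component orthogonal to $Y$ of a vector $\psi_i(x)$ attaining $\bar\sigma$. The function $F(x)=\langle f,\psi_i(x)\rangle$ has maximum $\bar\sigma$, and $|F|<\gamma\bar\sigma$ on the rejection region.

By Lemma 2(a) with $j=1$, $F$ is within $\gamma\bar\sigma$ of some $p\in\mathcal P_{n'}^d$. If the region had volume at least $q$, then (P3) would give
$$\sup_{\mathcal X}|p|\le2\gamma\bar\sigma(4d/q)^{n'}=\bar\sigma/2.$$
This contradicts $\sup_{\mathcal X}|p|\ge(1-\gamma)\bar\sigma$, and proves the claim.

If the scan has not stopped after $T$ samples, it has rejected more than $\alpha T$ of them. By a union bound, this has probability at most $2^Tq^{\alpha T}=2^{-T}$. If it has stopped, then Lemma 3(b) for the kept samples and (1) give
$$\max_x\sigma_T^{(i)}(x^{(i)})\le(\sqrt T/\gamma)^{1/\alpha}e^{-\Lambda}=e^{-(1-o(1))\Lambda}.$$
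Since $d\ge2$, we have $\Lambda=o(T)$, so the failure events are negligible and $\mathbb E[r_T^*]\le e^{-(1-o(1))\Lambda}$. Finally,
$$\Lambda\sim\tfrac12(1-2\alpha)^{1/d}\,n_T\log^{(h)}n_T,$$
and $\alpha$ can be arbitrarily small. $\square$

## D Optimization over a Linear Space

The following lemma takes the place of disjoint bumps.

**Lemma 4.** *Let $V$ be an $N$-dimensional space of continuous functions on $\mathcal X$. For an algorithm making $T\ge1$ adaptive evaluations of $v\in V$, let $\hat v$ be the largest observed value. In each case below, there is a distribution on $\{v\in V:\|v\|_\infty\le1\}$ under which the conclusion holds for every algorithm.*

*(a) If $N\ge10T$, then with probability at least $1/10$, both $\hat v\le1-2/N$ and $\max v\ge1-1/N$.*

*(b) If $N\ge T+2$, then $\mathbb E[\max v-\hat v]\ge N^{-6}/100$.*

*Proof.* Condition on the algorithm's random seed. Let $K$ be a convex body in a subspace of dimension $q>T$, with $0$ in its interior. Assume that $-K\subseteq aK$ and that $\max v\le1$ for all $v\in K$. Draw $v$ uniformly from $K$.

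The elements of the subspace that agree with the observations form an affine space $A$ of dimension at least $q-T$. Each observation is a linear functional chosen from the past. By induction, the posterior is uniform on $A\cap K$.

Fix $\theta\in(0,1)$. Let $S=A\cap\theta K$ and $b=(1-\theta)/(\theta(1+a))$. Since $S-S\subseteq\theta(1+a)K$, we have $S+b(S-S)\subseteq A\cap K$. The Brunn–Minkowski inequality in $A$ gives
$$\operatorname{vol}(A\cap K)\ge(1+2b)^{q-T}\operatorname{vol}(S).$$
The posterior probability of $\theta K$ is therefore at most $(1+2b)^{-(q-T)}$, and it is zero unless $\hat v\le\theta$. Its expectation is $\theta^q$. Hence
$$\Pr[\hat v\le\theta]\ge\theta^q(1+2b)^{q-T}.\tag{4}$$

(a) Let $K$ be the unit ball of $V$, so that $a=1$ and $1+2b=1/\theta$. With $\theta=1-2/N$, (4) gives $\Pr[\hat v\le\theta]\ge\theta^T\ge0.8$. By symmetry,
$$\Pr[\max v\ge1-1/N]\ge\tfrac12\big(1-(1-1/N)^N\big)>0.3.$$
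So both events hold with probability at least $0.1$.

(b) Choose points $u_1,\dots,u_N$ maximizing the absolute determinant of the evaluation matrix of a basis of $V$. By Cramer's rule, $\|v\|_\infty\le\sum_j|v(u_j)|$ on $V$. Let
$$K=\Big\{v\in V:\ \sum_jv(u_j)=0,\ \max v\le1\Big\}.$$
Then $q=N-1$ and $\|v\|_\infty\le2N$ on $K$, so we may take $a=2N$.

For $\theta=1-1/N$, we have $\theta^q\ge1/e$ and $2b\ge N^{-2}$. Thus (4) gives $\Pr[\hat v\le\theta]\ge\theta^q(1+N^{-2})$. For $\theta'=\theta(1+N^{-3}/4)<1$,
$$\Pr[\max v\le\theta']=(\theta')^q\le\theta^q(1+N^{-2}/2).$$
With probability at least $N^{-2}/(2e)$, we therefore have $\max v-\hat v\ge\theta'-\theta\ge N^{-3}/8$. Dividing $v$ by $2N$ completes the proof. $\square$

## E Lower Bound on Simple Regret (Proof of Theorem 4)

In this appendix and the next, the hard networks are multi-output chains, and hence also feed-forward networks. Unspecified output coordinates are zero.

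Let $n=\lceil(d!(T+3))^{1/d}\rceil=n_T+O(1)$, so that $N:=N_d(n)\ge T+3$. Let $j\le i$ attain $h$ in Definition 1.

We will fix the layers before $i$ and construct a linear map $p\mapsto\phi_p$ from $\mathcal P_n^d$ to the RKHS on $\mathbb R^{d_i}$. Writing $v_p(x)=\phi_p(x^{(i)})$, the map $p\mapsto v_p$ will be injective, with
$$\|\phi_p\|_k\le W\|v_p\|_\infty,\qquad W=\exp\big(\tfrac12n\log^{(h)}n+O(n)\big).\tag{5}$$
If $h=1$, take $i=1$ and $\phi_p=pE$, and use (K1) and (P1). Sections E.1 and E.2 treat $h\ge2$.

### E.1 A Cascade of Powers

Let $\beta=\min\{B,1\}/\sqrt{2d}$ and $S(y)=y_1+\dots+y_d$. Every layer before $j$ is $z\mapsto\beta E(z)(z_1,\dots,z_d)$. Thus $x^{(j)}=\kappa_0(x)x$ for a continuous scalar function $\kappa_0>0$.

Set $Q_0=1$. For $1\le s\le h-1$, let $Q_s$ be the power of two in $[\log^{(h-s)}n,\ 2\log^{(h-s)}n)$. For large $n$, the ratio $q_s=Q_s/Q_{s-1}$ is an integer. Define layer $j+s-1$ by
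$$z\mapsto\beta\Big(Q_s^{-d_{\max}}z_0E(z)^{1/Q_s},\ \ \frac{z_1^{q_s}}{\sqrt{q_s!}}E(z),\ \dots,\ \frac{z_d^{q_s}}{\sqrt{q_s!}}E(z)\Big).$$
The output coordinates are numbered $0,\dots,d$. For $s=1$, the input has only $d$ coordinates, and $z_0$ stands for $S(z)$. By (K1), (K3), and rotation invariance, the squared norm of this layer is at most $2d\beta^2$. So it is admissible.

The two powers of $E$ are chosen so that the Gaussian factor merely rescales $x$. By induction,
$$x^{(j+s)}=\big(a_sS(y),\ b_sy_1^{Q_s},\dots,b_sy_d^{Q_s}\big),\qquad y=\kappa_s(x)x,\tag{6}$$
where $a_0=b_0=1$ and
$$a_s=\beta Q_s^{-d_{\max}}a_{s-1},\qquad b_s=\frac{\beta\,b_{s-1}^{q_s}}{\sqrt{q_s!}},\qquad\kappa_s=\kappa_{s-1}E(x^{(j+s-1)})^{1/Q_s}.$$

All layer inputs have norm at most $\sqrt d$, so $\kappa_s\ge\kappa:=(\beta e^{-d/2})^m$. By the intermediate value theorem on rays from the origin, $y$ takes every value in $[0,\kappa]^d$ as $x$ ranges over $\mathcal X$.

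The recursion for $b_s$ gives
$$\frac{\log(1/b_s)}{Q_s}\le\frac{\log(1/b_{s-1})}{Q_{s-1}}+\frac{\log Q_s}{2Q_{s-1}}+\log\frac1\beta.$$
For $s=1$, the middle term on the right is $\frac12\log^{(h)}n+O(1)$. For $s\ge2$ it is at most $1$, since $\log Q_s\le1+Q_{s-1}$. Writing $(a,b,Q)$ for the values at $s=h-1$, we obtain
$$\log n\le Q<2\log n,\qquad\log\frac1a=O(\log\log n),\qquad\frac{\log(1/b)}Q\le\tfrac12\log^{(h)}n+O(1).\tag{7}$$

### E.2 Recovering All Polynomials from $d+1$ Coordinates

We use Lagrange's formula for a primitive element. Let $G$ be the group of $d$-tuples of $Q$-th roots of unity, acting coordinatewise. It has $M=Q^d=O(\log^dn)$ elements. For $p\in\mathcal P_n^d$, consider
$$\sum_{\zeta\in G}p(\zeta y)\prod_{\zeta'\in G\setminus\{\zeta\}}\big(u-S(\zeta'y)\big).$$
This polynomial in $(u,y)$ is invariant under the action of $G$ on $y$, and under conjugation of its coefficients. It therefore equals $P_p(u,y_1^Q,\dots,y_d^Q)$ for a real polynomial $P_p$ that depends linearly on $p$. From the formula:

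- $P_p$ has degree less than $M$ in its first variable.
- It has total degree at most $J=\lfloor(n+M)/Q\rfloor$ in the other variables.
- Its coefficients satisfy $|P_p|_1\le M(d+1)^M|p|_1$.

Define $\phi_p(z)=P_p(z_0/a,\,z_1/b,\dots,z_d/b)E(z)$. By (K1), (7), and $J\log J=O(n)$,
$$\|\phi_p\|_k\le|P_p|_1\,a^{-M}\sqrt{M!}\;b^{-J}\sqrt{J!}\le\exp\big(\tfrac12n\log^{(h)}n+O(n)\big)|p|_1.\tag{8}$$

At $u=S(y)$, only the term $\zeta=\mathbf 1$ survives. Hence (6) gives
$$v_p(x)=p(y)\Delta(y)E(x^{(i)}),\qquad\Delta(y)=\prod_{\zeta\ne\mathbf 1}\big(S(y)-S(\zeta y)\big).$$
On $[\kappa/2,\kappa]^d$, each factor of $\Delta$ has real part at least $(1-\cos(2\pi/Q))\kappa/2\ge4\kappa/Q^2$. Thus $|\Delta|\ge e^{-o(n)}$ on this cube, and (P1) yields
$$|p|_1\le e^{O(n)}\|v_p\|_\infty.$$
This proves injectivity, and with (8) it proves (5).

### E.3 Completing the Proof

Draw $v_p$ from the distribution of Lemma 4(b) for the space $\{v_p:p\in\mathcal P_n^d\}$ and $T+1$ evaluations. Let the first output of layer $i$ be $\epsilon\phi_p$, where $\epsilon=\min\{B,1\}/(2W)$. By (5) and (K2), this layer is admissible and has values in $[-\frac12,\frac12]$.

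Every later layer outputs $\beta z_1E(z)$. As a scalar map, it sends $[-\frac12,\frac12]$ into itself with slope at least $\beta/2$.

All observations at $x$ are known functions of $x$ and $v_p(x)$. Treating the returned point as evaluation $T+1$, Lemma 4(b) gives
$$\mathbb E[r_T^*]\ge\frac{(\beta/2)^m\epsilon}{100N^6}=\exp\big(-\tfrac12n_T\log^{(h)}n_T-O(n_T)\big).$$
This is an average over networks, so some network satisfies the same bound. $\square$

## F Lower Bound on Cumulative Regret (Proof of Theorem 5)

Let $D=\max\{d,w\}$ and $\ell=\min\{L,B/\sqrt w,3/2\}>1$. Define the amplifying layer
$$A(z)=\ell E(z)(z_1,\dots,z_w).$$
Its norm is $\ell\sqrt w\le B$. It is $\ell$-Lipschitz, because the Jacobian $E(z)(I-zz^\top)$ of $zE(z)$ has operator norm at most one. So $A$ is admissible, as is its first coordinate alone.

We first construct the layers before some $i=O(\log^2m)$ so that $x^{(i)}=\delta\,\Gamma(x)$, where $m^{-O(1)}\le\delta\le1$, $\Gamma(\mathcal X)\subseteq[-1,1]^D$, and
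$$|p|_1\le C_1^n\|p\circ\Gamma\|_\infty\qquad\text{for all }p\in\mathcal P_n^D,\ 1\le n\le m.\tag{9}$$
If $w\le d$, take $i=1$, $\delta=1$, and $\Gamma(x)=x$, and use (P1). Section F.1 treats $w>d$.

### F.1 A Curve That Nearly Fills the Cube

Let $M=2^\mu$ lie in $[16wm^2,32wm^2)$. Choose an integer $s=O(\log m)$ such that $\delta=\ell^{-s}$ satisfies
$$3\delta\sqrt w\le1,\qquad\tau:=(2s+1)w\delta^2\le M^{-2w-1}.$$
The first layer outputs $\delta(t,\dots,t)\in\mathbb R^w$, where $t=x_1E(x)\in[0,1]$. As $x$ varies, $t$ covers $[0,\frac12]$.

Next come $w\mu$ blocks. In block $b$, let $U_b$ apply $u\mapsto2u^2-1$ to the coordinates $l\le w$ with $l\mu\ge b$, and fix the others. The block consists of the layer $z\mapsto\delta^3U_b(z/\delta)E(z)$ followed by $2s$ copies of $A$. By (K1), the first of these layers has norm at most $3\delta\sqrt w\le1$. The construction uses $1+w\mu(2s+1)=O(\log^2m)$ layers.

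For $y\in[-1,1]^w$, block $b$ maps $\delta y$ to $\delta\xi U_b(y)$, where $\xi$ is a product of $2s+1$ values of $E$. Each is taken at a point of norm at most $\delta\sqrt w$, so $1-\tau\le\xi\le1$. In particular, the rescaled state stays in the cube. Let $\Gamma(x)$ be its final value.

Write $t=\cos\vartheta$. If every $\xi$ were one, then $\Gamma(x)$ would equal
$$(\cos M\vartheta,\ \cos M^2\vartheta,\ \dots,\ \cos M^w\vartheta).$$
Each $U_b$ is $4$-Lipschitz on the cube in the maximum norm. The actual $\Gamma(x)$ is therefore within $4^{w\mu}\tau\le1/M$ of this point.

Now take any point $(\cos2\pi a_l)_{l\le w}$ of the cube, with $a_l\in[0,1)$. As $\vartheta$ covers $[\pi/3,\pi/2]$, the angle $M\vartheta$ covers a full period. So we can arrange
$$M\vartheta\equiv2\pi\sum_{l=1}^w\lfloor Ma_l\rfloor M^{-l}\pmod{2\pi}.$$
Then $M^l\vartheta$ is within $2\pi/M$ of $2\pi a_l$ modulo $2\pi$, for every $l$. Thus $\Gamma(\mathcal X)$ is $8/M$-dense in the cube in the maximum norm.

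Since $8wn^2/M\le\frac12$, (P2) gives $\sup_{[-1,1]^w}|p|\le2\|p\circ\Gamma\|_\infty$. With (P1), this proves (9).

### F.2 Hiding and Amplifying a Polynomial

Let $n=\lfloor c_1m/\log m\rfloor$ for a small constant $c_1>0$, and let $N=N_D(n)$. By (9), the space $\{p\circ\Gamma:p\in\mathcal P_n^D\}$ has dimension $N$. Draw $v=p\circ\Gamma$ as in Lemma 4(a). Let the first output of layer $i$ be
$$\epsilon\big(p(z/\delta)-1+2/N\big)E(z),\qquad\epsilon=m^{-C_2n}.$$
By (K1) and (9), its norm is at most $\epsilon(C_1^n\delta^{-n}\sqrt{n!}+1)$. This is at most one for a suitable $C_2$ that does not depend on $c_1$.

At least $m/2$ layers remain. Each outputs $\ell z_1E(z)$, and so acts as $\varphi(u)=\ell ue^{-u^2/2}$. This map preserves signs, and it is increasing from $[0,1]$ into itself. With $u_0=\sqrt{\log\ell}<1$, it satisfies $\varphi(u)\ge\sqrt\ell\,u$ on $[0,u_0]$. Consequently:

- If $v(x)\le1-2/N$, then $g(x)\le0$.
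- If $v(x)\ge1-1/N$, then $g(x)\ge\min\{u_0,\ \ell^{m/4}\epsilon e^{-D/2}/N\}$. This minimum equals $u_0$ when $c_1$ is small enough and $m$ is large.

Again, all observations at $x$ are known functions of $x$ and $v(x)$. Let $T'=\min\{T,\lfloor N/10\rfloor\}$. By Lemma 4(a), with probability at least $1/10$, each of the first $T'$ queries has regret at least $u_0$. Hence some network has $\mathbb E[R_T]\ge u_0T'/10$. Since $N=\Theta((m/\log m)^D)$, the theorem follows. $\square$
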